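# Finite-Horizon Minimax Regret for Online Decision-Making with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

Personalized decisions must often be learned from fewer observations than there are covariates. Bastani and Bayati model this as a contextual bandit with $d$ covariates, of which $s_0$ are relevant, and bound the regret over $T$ rounds by $O(s_0^2L\log T)$, where $L=\log(2dT)$. We present an algorithm that, under weaker assumptions, has regret of order
$$\min\{T,\ T^{3/5}L^{2/5},\ (s_0L)^{4/5}T^{1/5},\ s_0^2L\}.$$
We prove a matching lower bound under the original assumptions whenever $d\ge s_0^5$ and $T$ is at most polynomial in $d$. In this range we determine the minimax regret for every margin exponent $\alpha>0$, up to constants when $\alpha<2$ and up to powers of $\log s_0$ otherwise. For $\alpha>1$ it levels off at $s_0^{\max\{2/\alpha,1\}}L$, whereas the best previous bound under compatibility on the optimal arm is $s_0^{2+2/\alpha}L$. The main tool is an oracle inequality for the probability of a large prediction error.

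*Key words:* contextual bandits, high-dimensional statistics, minimax regret, margin condition, compatibility condition

## 1. Introduction

Suppose a physician must choose one of $K$ treatments for each arriving patient. Each patient has thousands of recorded covariates, and an unknown handful of them determine which treatment works best. The number of patients is limited, so the cost of learning matters most at short and moderate horizons.

Bastani and Bayati (2020) introduced the LASSO Bandit for this setting. Their Theorem 1 bounds its regret by $O(s_0^2L\log T)$. Later work under comparable assumptions has changed the logarithmic factors, but the bounds remain at least $s_0^2\log d$. Such a bound is vacuous until $T$ exceeds $s_0^2\log d$, and it leaves open how the cost of learning accumulates afterwards.

We determine this cost. Under the assumptions of Bastani and Bayati, with $d\ge s_0^5$ and $\log T=O(\log d)$, the minimax regret has four regimes.

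| Horizon | Minimax regret, up to constants |
|---|---|
| $T\le L$ | $T$ |
| $L\le T\le s_0^2L$ | $T^{3/5}L^{2/5}$ |
| $s_0^2L\le T\le s_0^6L$ | $(s_0L)^{4/5}T^{1/5}$ |
| $T\ge s_0^6L$ | $s_0^2L$ |

At $T=s_0^2L$, for example, earlier bounds are linear in $T$, while the true order is $s_0^{6/5}L$. Quadratic dependence on the sparsity is unavoidable, but it is reached only after $s_0^6L$ rounds.

We also treat every margin exponent $\alpha>0$; the table is the case $\alpha=1$. There is a phase transition at $\alpha=2$, beyond which the regret is linear in $s_0$ up to logarithms. Our upper bound does not require each arm to win by a fixed margin on a set of fixed probability.

The optimal algorithm is not computationally efficient, and we do not optimize the dependence on $K$ or the noise level. Corollary 1 gives a polynomial-time variant with weaker guarantees.

### 1.1. Related Literature

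Goldenshluger and Zeevi (2013) obtained logarithmic regret in low dimensions under a margin condition. In the model of Bastani and Bayati, Wang et al. (2018) proved the bound $O(s_0^2(s_0+\log d)\log T)$. Ariu et al. (2022) use thresholding under symmetry and minimum-signal conditions. Liu and Song (2025) obtain $O(s_0L\log s_0)$ under additional regularity of the covariate distribution. Our lower bound shows that their rate is impossible under the assumptions of Bastani and Bayati alone.

Two papers on general margin exponents are closest to ours. For $\alpha\le1$, Li et al. (2021) prove a lower bound of order $(\log d)^{(1+\alpha)/2}T^{(1-\alpha)/2}+\log T$, which does not capture the dependence on $s_0$. Their algorithm uses $\ell_1$ confidence balls and an anti-concentration assumption. Lee et al. (2025) need compatibility only on the optimal arm. Their forced-sampling stage contributes order $s_0^{2+2/\alpha}L$ to the expected regret bound. To this they add $s_0^{1+\alpha}T^{(1-\alpha)/2}L^{(1+\alpha)/2}$ for $\alpha<1$, and $s_0^2L\log T$ for $\alpha=1$. Our upper bound holds under their assumptions and, for fixed $K$, improves theirs for every finite $\alpha$.

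We build on several known techniques:

- Our estimator combines residual tests on a family of sets (Davies and Kovac 2001, Devroye and Lugosi 2001) with Maurey's sparsification, used as in the margin bounds of Schapire et al. (1998).
- Shrinking $\ell_1$ balls appear in Agarwal et al. (2012), and contextual arm elimination in Perchet and Rigollet (2013). Exploring less where gaps are larger goes back to Abe and Long (1999).
- Our refitting step extends the Dantzig selector (Candès and Tao 2007).
- Liu and Song (2025) observed that controlling cumulative estimation error saves a logarithm. We do this with exponential weights, in the spirit of Gerchinovitz (2013).
- The lower bounds use the second-moment method for sparse mixtures (Ingster et al. 2010). The instance for $\alpha>2$ is in the style of Foster et al. (2021).

**Structure of the Paper:** §2 gives the model and §3 the algorithm. §4 states the assumptions, the results and the main steps of the analysis. §5 concludes. The Appendix contains the proofs.

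## 2. Problem Formulation

At time $t$ we observe a context $X_t=(X_{t,1},\dots,X_{t,K})$, where $X_{t,a}\in\mathbb R^d$ and $d\ge2$. We play an arm $\pi_t\in[K]$ and receive
$$Y_t=X_{t,\pi_t}^\top\theta^*+\epsilon_{t,\pi_t}.$$
The pairs $(X_t,\epsilon_t)$ are i.i.d. For some $\sigma>0$, the noise satisfies $\mathbb E[e^{\lambda\epsilon_{t,a}}\mid X_t]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$ and $a$.

Let $a^*(x)$ be the best arm at $x$, and let $\Delta(x)$ be the difference between the two largest mean rewards. The regret is
$$R_T=\mathbb E\sum_{t=1}^T(X_{t,a^*(X_t)}-X_{t,\pi_t})^\top\theta^*.$$
We write $\Sigma^*=\mathbb E[X_{a^*(X)}X_{a^*(X)}^\top]$, $\|v\|_\Sigma^2=v^\top\Sigma v$ and $L=\log(2dT)$.

This includes the *shared-context model* of Bastani and Bayati, in which arm $i$ has mean reward $X^\top\beta_i$ with $\|\beta_i\|_0\le s_0$. To see this, stack the $\beta_i$ and place $X$ in the block of the arm being played.

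## 3. Algorithm

The algorithm maintains an $\ell_1$ ball that contains $\theta^*$. The ball alone leaves several arms in contention at many contexts. We therefore eliminate further arms with more accurate predictors, which are allowed to fail on a small fraction of contexts. We then shrink the ball in a way that tolerates those failures.

### 3.1. Estimation by Halfspace Tests

Take data $(Z_t,Y_t)_{t\le N}$, a ball $B=\{\theta:\|\theta-\theta_0\|_1\le r\}$, an accuracy $\delta$ and an integer $k\ge1$. Put $H=6kL$ and
$$\mathcal W=\Big\{\frac{2r}{k}\sum_{l=1}^ku_l:\ u_l\in\{0,\pm e_1,\dots,\pm e_d\}\Big\}.$$
For $u\in\mathcal W$, let $S_u=\{z:z^\top u>\delta/2\}$ and $N_u=\#\{t:Z_t\in S_u\}$.

**Definition 1.** The *halfspace estimator* is any $\hat\theta\in B$ satisfying
$$\Big|\sum_{t:Z_t\in S_u}(Y_t-Z_t^\top\hat\theta)\Big|\le\frac{\delta N_u}{16}+\frac{8\sigma^2H}{\delta}\qquad\text{for all }u\in\mathcal W.\tag{1}$$

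Here and below, an infeasible program returns $\theta_0$.

### 3.2. Description of Algorithm

The inputs are $T$, $\sigma$ and the parameters $s,\alpha,C_0$ of §4.1. The margin condition for $\alpha>3$ implies the one for $\alpha=3$, so the algorithm and its analysis take $\alpha\le3$. The constants $c_1,\dots,c_4\ge1$ depend only on $(K,\sigma,\alpha,C_0)$ and are fixed, in that order, in Appendix A.

**Epochs.** Epoch $m=0,1,\dots$ uses
$$n=4^m,\qquad r=\min\{1,c_4s\sqrt{L/n}\},\qquad w=r\sqrt{L/n},\qquad\gamma=2+\alpha/2.$$
Its ball $B$ has radius $r$. The center $\theta_0$ is $0$ if $r=1$, and is otherwise the output of the previous epoch. Define
$$\delta_j=2^{-j}r,\qquad q_j=w/\delta_j^\gamma .$$
Let $J$ be the largest $j\ge1$ with $q_j\le1$, or $0$ if there is none. For $1\le j\le J$, set
$$k_j=\lceil c_14^j\log(e/q_j)\rceil,\qquad n_j=\lceil c_2nq_j\log(e/q_j)\rceil.$$

**Active Sets.** Let $A_{-1}(x)=[K]$. Once the estimate $\theta_j$ is available, put
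$$A_j(x)=\Big\{a\in A_{j-1}(x):\ x_a^\top\theta_j\ge\max_{a'\in A_{j-1}(x)}x_{a'}^\top\theta_j-2\delta_j\Big\}.$$

**Refitting.** The disagreement of $\theta$ with the estimates used for elimination is
$$Q(\theta;x)=\sum_{j=1}^J\mathbb 1\{|A_{j-1}(x)|\ge2\}\sum_{a\in A_{j-1}(x)}\delta_j\min\big\{\delta_j,\ (|x_a^\top(\theta-\theta_j)|-\delta_j)_+\big\}.$$
Given $n$ rounds with $Z_t=X_{t,\pi_t}$, the *refitted estimator* minimizes $\|\theta\|_1$ over $\theta\in B$ subject to
$$\Big\|\frac1n\sum_tZ_t(Y_t-Z_t^\top\theta)\Big\|_\infty\le3\sigma\sqrt{L/n},\qquad\frac1n\sum_tQ(\theta;X_t)\le c_3w.\tag{2}$$

**Algorithm 1 (Halfspace Bandit).** For $m=0,1,\dots$, until time $T$:

1. If $\alpha=1$ and $r\le1/(32C_0s^2)$, run the terminal stage below for all remaining rounds.
2. For $j=1,\dots,J$, run phase $j$:
   - Play uniformly from $A_{j-1}(X_t)$ for $n_j$ rounds.
   - Record $(X_{t,\pi_t},Y_t)$ if $|A_{j-1}(X_t)|\ge2$, and record $(0,0)$ otherwise.
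   - Let $\theta_j$ be the halfspace estimator for these records with parameters $(B,\delta_j,k_j)$.
3. In the last phase, play uniformly from $A_J(X_t)$ for $n$ rounds. Output the refitted estimator for these rounds.

**Terminal Stage.** This stage serves only to remove a logarithm when $\alpha=1$ and $T$ is large. Put $Z_t=X_{t,a}$ if $A_0(X_t)=\{a\}$, and $Z_t=0$ otherwise. First play from $A_0(X_t)$ for $\lceil640s^2L\rceil$ rounds, and let $\hat\Sigma$ be the average of $Z_tZ_t^\top$ over them.

Then number the remaining rounds from $1$. Let $\eta=1/(4+4\sigma^2)$, and let $\bar\theta_t$ be the mean of the distribution on
$$\mathcal N=\{\theta\in(dT)^{-1}\mathbb Z^d:\ \|\theta\|_1\le1,\ \|\theta\|_0\le s\}$$
with weights proportional to $\exp(-\eta\sum_{i<t}(Y_i-Z_i^\top\theta)^2)$. Play the arm in $A_0(X_t)$ that maximizes $X_{t,a}^\top\tilde\theta_t$, where
$$\tilde\theta_t\in\arg\min_\theta\big\{2\|\theta\|_1+\sqrt s\,\|\theta-\bar\theta_t\|_{\hat\Sigma}\big\}.$$

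## 4. Regret Analysis

### 4.1. Assumptions

Let $s\ge1$, $\alpha>0$ and $C_0\ge1$.

**Assumption 1** (parameter set). $\|X_{t,a}\|_\infty\le1$, $\|\theta^*\|_1\le1$ and $\|\theta^*\|_0\le s$.

**Assumption 2** (margin condition). $\Pr[\Delta(X)\le\kappa]\le C_0\kappa^\alpha$ for all $\kappa>0$.

**Assumption 3** (compatibility on the optimal arm). For all $v\in\mathbb R^d$,
$$\|v\|_1\le2(\|\theta^*+v\|_1-\|\theta^*\|_1)+\sqrt s\,\|v\|_{\Sigma^*}.$$

Assumption 3 follows from the usual condition. Call $\Sigma$ *$\phi_0$-compatible on $S$*, where $|S|\le s_0$, if $\|v_S\|_1^2\le s_0\|v\|_\Sigma^2/\phi_0^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.

The assumptions of Bastani and Bayati, in the working-paper version of their article, are the following with $\alpha=1$:

- (B1) $\|X\|_\infty\le x_{\max}$ and $\|\beta_i\|_1\le b$.
- (B2) $\Pr[|X^\top(\beta_i-\beta_j)|\le\kappa]\le C_0\kappa^\alpha$ for $i\ne j$ and $\kappa\le\kappa_0$.
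- (B3) The set $U_i$ on which arm $i$ beats every other arm by at least $h$ has probability at least $p_*$.
- (B4) $\Sigma_i=\mathbb E[XX^\top\mid X\in U_i]$ is $\phi_0$-compatible on the support of $\beta_i$.

**Lemma 1.** (a) If $\Sigma^*$ is $\phi_0$-compatible on the support of $\theta^*$, as in Lee et al. (2025), then Assumption 3 holds for every $s\ge9s_0/\phi_0^2$.

(b) After rescaling, (B1)–(B4) imply Assumptions 1–3 in dimension $Kd$, with the same $\alpha$ and with $s=Ks_0\max\{1,9x_{\max}^2/(p_*\phi_0^2)\}$. The value of $h$ plays no role.

### 4.2. Main Result

For $0<\alpha\le2$, define
$$\Psi_\alpha(s,\tau)=\min\Big\{\tau,\ \ \tau^{\frac3{4+\alpha}},\ \ s(\tau/s)^{\frac{2-\alpha}{4+\alpha}},\ \ \Lambda\Big\},\qquad\Lambda=\begin{cases}s^{1+\alpha}\tau^{(1-\alpha)/2},&\alpha\le1,\\ s^{2/\alpha},&\alpha\ge1.\end{cases}$$
For $\alpha>2$, put $\Psi_\alpha=\Psi_2=\min\{\tau,\sqrt\tau,s\}$.

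**Theorem 1.** Under Assumptions 1–3, for every $T\ge1$, Algorithm 1 satisfies
$$R_T\le C\,L\,\Psi_\alpha(s,T/L)\times\begin{cases}1,&\alpha<2,\\ \log^3(2s),&\alpha=2,\\ \log(2s),&\alpha>2,\end{cases}$$
where $C$ depends only on $(K,\sigma,\alpha,C_0)$. In particular, under the assumptions of Bastani and Bayati,
$$R_T=O\big(\min\{T,\ T^{3/5}L^{2/5},\ (s_0L)^{4/5}T^{1/5},\ s_0^2L\}\big).$$

**Theorem 2.** Let $\alpha>0$, $s_0\ge1$, $d\ge\max\{s_0^5,256\}$ and $T\ge1$. For every policy there is a two-armed shared-context instance with $N(0,1)$ noise on which
$$R_T\ge c\,(\log d)\,\Psi_\alpha(s_0,T/\log d)\times\begin{cases}1,&\alpha\le2,\\ 1/\log(2s_0),&\alpha>2,\end{cases}$$
where $c>0$ depends only on $\alpha$. The instance satisfies (B1)–(B4) with $x_{\max}=b=\phi_0=1$, $h=1/2$, $p_*=1/4$, $C_0=8^\alpha$ and any $\kappa_0$. Moreover, $\Sigma_1=\Sigma_2=I_d$.

**Corollary 1.** Set $J=0$ in every epoch and omit the terminal stage. The resulting policy solves one linear program of polynomial size per epoch. Under Assumptions 1–3, its regret is $O(s^{1+\alpha}T^{(1-\alpha)/2}L^{(1+\alpha)/2})$ for $\alpha<1$, $O(s^2L\log(2T))$ for $\alpha=1$, and $O(s^2L)$ for $\alpha>1$.

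Thus, for fixed $K$, the term $s_0^{2+2/\alpha}L$ of Lee et al. (2025) can be avoided in polynomial time. Knowledge of $T$ is not essential for Theorem 1 (§B.4).

### 4.3. Key Steps in the Proof of Theorem 1

Below, $C$ denotes a constant that depends only on $(K,\sigma,\alpha,C_0)$. Probabilities over a fresh $X$ or $Z$ are taken with the data held fixed.

#### 4.3.1. An Oracle Inequality for Large Errors

**Proposition 1.** Let $(Z_t,Y_t)_{t\le N}$ be i.i.d., with $\|Z_t\|_\infty\le1$ and $\Pr[Z_t\ne0]\le p$. Suppose $Y_t-Z_t^\top\theta^*$ is $\sigma$-sub-Gaussian given $Z_t$. Suppose also that $\theta^*\in B$, $\delta\le1$ and $\lambda:=k\delta^2/(128r^2)\ge1$. With probability at least $1-e^{-3L}$, the halfspace estimator satisfies
$$\Pr_Z\big[|Z^\top(\hat\theta-\theta^*)|>\delta\big]\le32pe^{-\lambda}+\frac{(24+1024\sigma^2)H}{N\delta^2}.$$

The usual mean-squared-error bound over $B$, followed by Markov's inequality, gives order $r\sqrt{L/N}/\delta^2$. Proposition 1 gives the square of this quantity, up to a logarithm.

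#### 4.3.2. Oracle Inequalities within an Epoch

Fix an epoch with $\theta^*\in B$. Phase $j$ is inaccurate on the set
$$F_j=\{x:\ |A_{j-1}(x)|\ge2\text{ and }|x_a^\top(\theta_j-\theta^*)|>\delta_j\text{ for some }a\in A_{j-1}(x)\}.$$
Put $\nu_j=q_j\delta_j^\alpha=w\delta_j^{\alpha/2-2}$. We say that phase $j$ *succeeds* if $\Pr[X\in F_j]\le\nu_j$.

**Proposition 2.** Given any history in which phases $1,\dots,j-1$ succeed, phase $j$ succeeds with probability at least $1-e^{-3L}$.

On $F_j$ the optimal arm may be eliminated, so the arms actually played need not satisfy any compatibility condition. The constraint on $Q$ in (2) supplies the missing information.

**Proposition 3.** Given any history in which phases $1,\dots,J$ succeed, with probability at least $1-e^{-3L}$ the refitted estimator satisfies $\|\hat\theta-\theta^*\|_1^2\le Csw$, and the next epoch's ball contains $\theta^*$.

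#### 4.3.3. Bounds on the Cumulative Expected Regret

Table 1 lists the sources of regret. The exponent $\gamma$ balances the first two rows. Their sum over $j$ is dominated by the finest scale when $\alpha<2$ and by the coarsest when $\alpha>2$, which explains the phase transition.

**Table 1. Sources of regret, up to constants**

| Source | Bound |
|---|---|
| Exploration in phase $j$ | $nw\,\delta_j^{\alpha/2-1}\log(e/q_j)$ |
| Wrong eliminations made in phase $j$ | $nw\,\delta_j^{\alpha/2-1}$ |
| Exploration in the last phase | $n\,\delta_J^{1+\alpha}$ |
| Terminal stage, if reached | $s^2L$ |

## 5. Conclusions and Future Work

We have characterized the finite-horizon minimax regret of sparse contextual bandits under margin and compatibility conditions, in the high-dimensional regime.

Three questions remain. First, we do not know whether a polynomial-time policy can attain Theorem 1. Second, our bounds differ by logarithmic factors when $\alpha\ge2$ or when $T$ is superpolynomial in $d$. Third, the best dependence on $K$ and $\sigma$ is open.

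# Appendix. Proofs

## A. Oracle Inequalities

### A.1. Proof of Lemma 1

(a) Let $S$ be the support of $\theta^*$. Since $\|\theta^*+v\|_1-\|\theta^*\|_1\ge\|v_{S^c}\|_1-\|v_S\|_1$,
$$\|v\|_1-2(\|\theta^*+v\|_1-\|\theta^*\|_1)\le3\|v_S\|_1-\|v_{S^c}\|_1.$$
The right side is negative outside the compatibility cone. Inside the cone it is at most $3\sqrt{s_0}\|v\|_{\Sigma^*}/\phi_0$.

(b) Take $X_a=e_a\otimes X/x_{\max}$ and $\theta^*=(\beta_1,\dots,\beta_K)/(Kb)$, and divide the rewards by $Kbx_{\max}$. Assumption 1 is immediate. Condition (B2) extends to all $\kappa$ with constant $\max\{C_0,\kappa_0^{-\alpha}\}$. A union bound over pairs then gives Assumption 2, with a constant independent of $s_0$ and $d$.

For $v=(v_1,\dots,v_K)$ we have $\|v\|_{\Sigma^*}^2\ge p_*x_{\max}^{-2}\sum_i\|v_i\|_{\Sigma_i}^2$. Apply the argument of (a) to each block, sum, and use Cauchy–Schwarz. □

### A.2. Proof of Proposition 1

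Write $\xi_t=Y_t-Z_t^\top\theta^*$, $P_u=\Pr[Z\in S_u]$ and $N'=\#\{t:Z_t\ne0\}$. With $\mu=\delta/(8\sigma^2)$, each of
$$\exp\Big(\pm\mu\sum_{Z_t\in S_u}\xi_t-\frac{\mu^2\sigma^2N_u}{2}\Big),\qquad\exp\Big(\frac{NP_u}{2}-N_u\Big),\qquad\exp(N'-2pN)$$
has expectation at most $1$. Also $4|\mathcal W|e^{-H}\le4(2d+1)^ke^{-6kL}\le e^{-3L}$. By Markov's inequality, with probability at least $1-e^{-3L}$, the vector $\theta^*$ satisfies (1) and
$$NP_u\le2N_u+2H\quad\text{for all }u\in\mathcal W,\qquad N'\le2pN+H.\tag{3}$$

Work on this event, and let $v=\hat\theta-\theta^*$, so that $\|v\|_1\le2r$. Both $\hat\theta$ and $\theta^*$ satisfy (1), so $\sum_{Z_t\in S_u}Z_t^\top v\le\delta N_u/8+16\sigma^2H/\delta$. Rearranging gives
$$\frac{\delta N_u}{8}\le\sum_t\mathbb 1\{Z_t\in S_u\}\Big(\frac\delta4-Z_t^\top v\Big)_++\frac{16\sigma^2H}{\delta}.\tag{4}$$

Draw $u_1,\dots,u_k$ independently, each equal to $\mathrm{sgn}(v_i)e_i$ with probability $|v_i|/(2r)$ and to $0$ with the remaining probability. Then $U=(2r/k)\sum_lu_l$ lies in $\mathcal W$ and has mean $v$. For $\|z\|_\infty\le1$, Hoeffding's inequality bounds each tail of $z^\top(U-v)$ at distance $y$ by $\exp(-ky^2/(8r^2))$.

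If $z^\top v=(1-y)\delta/4$ with $y>0$, it follows that
$$\Pr_U[z\in S_U]\Big(\frac\delta4-z^\top v\Big)\le\frac\delta4\,ye^{-\lambda(1+y)^2}\le\frac\delta4e^{-\lambda}.$$
The point $z=0$ lies in no $S_u$. Averaging (4) over $U$ therefore gives
$$\mathbb E_UN_U\le2e^{-\lambda}N'+128\sigma^2H/\delta^2.$$

If instead $z^\top v>\delta$, then $\Pr_U[z\in S_U]\ge1-e^{-4\lambda}\ge1/2$. Using (3),
$$\Pr_Z[Z^\top v>\delta]\le2\,\mathbb E_UP_U\le\frac{4\,\mathbb E_UN_U+4H}{N}\le16pe^{-\lambda}+\frac{(12+512\sigma^2)H}{N\delta^2}.$$
Since (1) is two-sided, the same argument applies to $-v$. □

### A.3. Proof of Proposition 2

Let $G_j$ be the complement of $F_1\cup\dots\cup F_j$. In particular, $G_0$ contains every context.

**Lemma 2.** If $x\in G_j$, then $a^*(x)\in A_j(x)$, and every arm in $A_j(x)$ has regret at most $4\delta_j$. Hence $|A_j(x)|\ge2$ implies $\Delta(x)\le4\delta_j$.

*Proof.* By induction, $a^*(x)\in A_{j-1}(x)$. If this set is a singleton, the claim is immediate. Otherwise $\theta_j$ predicts every arm in it to within $\delta_j$. For $j=0$ this holds because $\theta^*\in B$, and for $j\ge1$ because $x\notin F_j$. The claim now follows from the definition of $A_j$. □

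Because $\alpha\le3$, we have $\nu_i\le2^{-(j-i)/2}\nu_j$ for $i<j$. Thus $\sum_{i<j}\nu_i\le3\nu_j\le3\delta_j^\alpha$, and Lemma 2 gives
$$\Pr[|A_{j-1}(X)|\ge2]\le C_0(8\delta_j)^\alpha+3\delta_j^\alpha\le515C_0\delta_j^\alpha=:p.$$

Given the history, the records of phase $j$ are i.i.d. On $F_j$, an inaccurately predicted arm is played with probability at least $1/K$. So $\Pr[F_j]$ is at most $K$ times the bound of Proposition 1.

For $c_1\ge128$ we have $\lambda\ge1$ and $e^{-\lambda}\le e^{-c_1/128}q_j$. The first term of that bound is therefore at most $\nu_j/(2K)$ once $c_1$ is large. For the second term,
$$\frac{H}{n_j\delta_j^2}\le\frac{12c_1}{c_2}\cdot\frac{r^2L}{nq_j\delta_j^4}=\frac{12c_1}{c_2}\cdot\frac{w^2}{q_j\delta_j^4}=\frac{12c_1}{c_2}\,\nu_j.$$
Hence the second term is at most $\nu_j/(2K)$ once $c_2$ is large. □

### A.4. Proof of Proposition 3

**Concentration.** Condition on the history before the last phase. Let $\Sigma=\mathbb E[ZZ^\top]$ in that phase, and let $\Sigma_n$ be its empirical version. With probability at least $1-e^{-3L}$, three statements hold:

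1. The vector $\theta^*$ satisfies the first constraint in (2).
2. Every entry of $\Sigma_n-\Sigma$ is at most $C\sqrt{L/n}$ in absolute value.
3. $\sup_{\theta\in B}\big|\frac1n\sum_tQ(\theta;X_t)-\mathbb EQ(\theta;X)\big|\le Cw$.

The first fails with probability at most $2de^{-9L/2}\le e^{-3L}/2$. The second follows from Hoeffding's inequality and a union bound.

For the third, note that $\sum_{j\ge1}\delta_j\le r$. The contribution of arm $a$ to $Q(\theta;x)$ is therefore an $r$-Lipschitz function of $x_a^\top(\theta-\theta_0)$, with values in $[0,r^2]$. We use the contraction inequality (Meir and Zhang 2003): for $r$-Lipschitz maps $\varphi_t$ and independent random signs $\zeta_t$,
$$\mathbb E\sup_f\sum_t\zeta_t\varphi_t(f_t)\le r\,\mathbb E\sup_f\sum_t\zeta_tf_t.$$
Together with symmetrization, it bounds each expected one-sided supremum for arm $a$ by $2r^2\sqrt{2\log(2d)/n}$. The bounded-differences inequality adds at most $Cr^2\sqrt{L/n}$ at the required confidence. Summing over arms and using $r\le1$ proves the third statement.

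**Feasibility.** The $j$th term of $Q(\theta^*;x)$ vanishes outside $F_j$ and is at most $K\delta_j^2$. Moreover,
$$\sum_j\delta_j^2\Pr[F_j]\le w\sum_j\delta_j^{\alpha/2}\le Cw.\tag{5}$$
So $\theta^*$ is feasible for (2) once $c_3$ is large. Consequently $\|\hat\theta\|_1\le\|\theta^*\|_1$ and $\mathbb EQ(\hat\theta;X)\le Cw$. For $v=\hat\theta-\theta^*$, we also have $\|\Sigma_nv\|_\infty\le6\sigma\sqrt{L/n}$, so
$$\|v\|_\Sigma^2\le\|v\|_1\|\Sigma_nv\|_\infty+C\|v\|_1^2\sqrt{L/n}\le Cw.\tag{6}$$

**Error on the optimal arm.** Put $y(x)=|x_{a^*(x)}^\top v|\le2\delta_0$. On $G_J$ the optimal arm is played with probability at least $1/K$. Hence $\mathbb E[y^2\mathbb 1_{G_J}]\le K\|v\|_\Sigma^2$.

Every other context lies in $F_i\cap G_{i-1}$ for exactly one $i$. For such $x$ we claim that
$$y(x)^2\le36\delta_i^2+36\,Q(\hat\theta;x).\tag{7}$$
This is clear if $y<3\delta_{i-1}=6\delta_i$. Otherwise, let $l$ be the smallest index with $y\ge3\delta_l$. Then $1\le l\le i-1$ and $y<6\delta_l$. The set $A_{l-1}(x)$ contains $A_{i-1}(x)$, so it contains $a^*(x)$ and at least one other arm. Since $x\notin F_l$, we have $|x_{a^*}^\top(\theta_l-\theta^*)|\le\delta_l$. Therefore $|x_{a^*}^\top(\hat\theta-\theta_l)|\ge2\delta_l$, which gives $Q(\hat\theta;x)\ge\delta_l^2$. This proves (7).

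Combining (5)–(7) gives $\|v\|_{\Sigma^*}^2\le C_1w$, where $C_1\ge1$ does not depend on $c_4$. Assumption 3 then yields $\|v\|_1^2\le C_1sw$.

**The next ball.** Let $r'$ be the next radius. If $r'=1$, the next ball contains $\theta^*$ by Assumption 1. Otherwise $s\sqrt{L/n}=2r'/c_4$ and $r\le2r'$. Thus $\|v\|_1^2\le4C_1r'^2/c_4$, and we take $c_4=4C_1$. □

## B. Bounding the Regret

### B.1. Regret from One Epoch

We measure the regret of each round by its conditional expectation given the earlier rounds.

**Lemma 3.** If $\theta^*\in B$ and phases $1,\dots,J$ succeed, the regret of the epoch is at most
$$Cn\Big[\delta_J^{1+\alpha}+w\sum_{j=1}^J(J-j+1)\,\delta_j^{\alpha/2-1}\Big].\tag{8}$$

*Proof.* Consider a round played from $A_j$. By Lemma 2 and Assumption 2, contexts in $G_j$ contribute at most $C_0(4\delta_j)^{1+\alpha}$. If $x\in F_i\cap G_{i-1}$ with $i\le j$, then $A_j(x)\subseteq A_{i-1}(x)$, so the regret is at most $8\delta_i$. The round therefore costs at most
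$$C_0(4\delta_j)^{1+\alpha}+8\sum_{i=1}^J\delta_i\nu_i.$$
This proves the lemma when $J=0$.

When $J\ge1$, we have $2^{-\gamma}<q_J\le1$ and $q_j=2^{-\gamma(J-j)}q_J$. Also $nq_j=r^2L/(q_j\delta_j^{4+\alpha})\ge1$. Hence $n_j\le Cnq_j(J-j+1)$, and the epoch has at most $Cn$ rounds. Sum over the rounds, using $q_j\delta_j^{1+\alpha}=\delta_j\nu_j=w\delta_j^{\alpha/2-1}$. □

### B.2. Regret from the Terminal Stage

**Lemma 4.** If the terminal stage starts with $\theta^*\in B$, its expected regret is at most $Cs^2L$.

*Proof.* The initial rounds cost at most $Cs^2L$. By Lemma 2, $Z=X_{a^*(X)}$ except with probability $4C_0r\le1/(8s)$. Hoeffding's inequality then shows that, with probability at least $1-e^{-3L}$, every entry of $\hat\Sigma-\Sigma^*$ is at most $1/(4s)$ in absolute value. The complementary event costs at most $2Te^{-3L}\le1$.

On the good event, $\sqrt s\|v\|_{\Sigma^*}\le\sqrt s\|v\|_{\hat\Sigma}+\|v\|_1/2$ for all $v$. Take $v=\tilde\theta_t-\theta^*$. Assumption 3, the triangle inequality and the definition of $\tilde\theta_t$ give
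$$\|v\|_1\le4(\|\tilde\theta_t\|_1-\|\theta^*\|_1)+2\sqrt s\,\|v\|_{\hat\Sigma}\le4\sqrt s\,\|\bar\theta_t-\theta^*\|_{\hat\Sigma}.$$
The round has regret at most $2\|v\|_1$, and none unless $\Delta(X_t)\le2\|v\|_1$. So it costs at most $64C_0s\|\bar\theta_t-\theta^*\|_{\hat\Sigma}^2$.

The vector $\bar\theta_t$ depends only on rounds with $Z_i\ne0$, in which the action is forced. It is therefore independent of $\hat\Sigma$, and
$$\mathbb E\|\bar\theta_t-\theta^*\|_{\hat\Sigma}^2=\mathbb E\,g_t(\bar\theta_t)^2,\qquad\text{where }g_t(\theta)=Z_t^\top(\theta-\theta^*).$$

Let $\xi_t$ be the observed noise, and put
$$W_t=\frac1{|\mathcal N|}\sum_{\theta\in\mathcal N}\exp\Big(-\eta\sum_{i\le t}\big(g_i(\theta)^2-2\xi_ig_i(\theta)\big)\Big).$$
For $|g|\le2$, sub-Gaussianity gives $\mathbb E\,e^{-\eta(g^2-2\xi g)}\le e^{-\eta g^2/2}\le1-\eta g^2/4$. By Jensen's inequality,
$$\mathbb E\log(W_t/W_{t-1})\le-\tfrac\eta4\,\mathbb E\,g_t(\bar\theta_t)^2.$$
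Rounding $\theta^*$ toward zero gives a point of $\mathcal N$ within $\ell_1$ distance $1/T$. Also $\log|\mathcal N|\le2sL$. Hence $\mathbb E\log W_t\ge-2sL-\eta$ for $t\le T$. Telescoping gives $\sum_t\mathbb E\,g_t(\bar\theta_t)^2\le8sL/\eta+4$, which proves the lemma. □

### B.3. Proofs of Theorem 1 and Corollary 1

Run the last epoch to completion, which can only increase the regret. Epoch $m$ has $J\le m$, because $J\ge1$ implies $2^{\gamma J}\le r^\gamma/w\le\sqrt n$. So there are at most $T^2$ phases in all. By Propositions 2 and 3, with probability at least $1-1/T$, every phase succeeds and every ball contains $\theta^*$. The complementary event costs at most $2$, which is absorbed because $L\Psi_\alpha(s,T/L)\ge1$.

Put $\tau=T/L$ and $\tau_m=4^m/L$. Every epoch that starts has $\tau_m\le4\tau$. Since $q_{J+1}>1$, we always have $\delta_J\le\min\{r,2w^{1/\gamma}\}$.

**The case $\alpha<2$.** If $J\ge1$, the second term in the bracket of (8) is at most $Cw\delta_J^{\alpha/2-1}\le C\delta_J^{1+\alpha}$. So epoch $m$ costs at most
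$$Cn\min\{r,w^{1/\gamma}\}^{1+\alpha}\le CL\,\psi(\tau_m),$$
where
$$\psi(\tau)=\min\Big\{\tau,\ \ \tau^{\frac3{4+\alpha}},\ \ s(\tau/s)^{\frac{2-\alpha}{4+\alpha}},\ \ s^{1+\alpha}\tau^{\frac{1-\alpha}2}\Big\}.\tag{9}$$
The first two terms use $r\le1$, and the last two use $r\le c_4s/\sqrt{\tau_m}$.

Each of the first three terms grows geometrically in $m$. Summing gives the first three terms of $\Psi_\alpha$. It remains to obtain $\Lambda$.

- If $\alpha<1$, the fourth term also grows geometrically.
- If $1<\alpha<2$, the third and fourth terms both equal $s^{2/\alpha}$ at $\tau_*=s^{2+4/\alpha}$. Use the third for $\tau_m\le\tau_*$ and the fourth afterwards. Both sums are at most $Cs^{2/\alpha}$.
- If $\alpha=1$, every epoch before the terminal stage has $\tau_m\le Cs^6$, so the third terms sum to at most $Cs^2$. The terminal stage starts only if $4\tau\ge s^6$. In that case $\Psi_1(s,\tau)\ge s^2/4$, and Lemma 4 completes the bound.

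**The case $2\le\alpha\le3$.** Now $\delta_J^{1+\alpha}\le2^\gamma wr^{\alpha/2-1}$. So (8) is at most $Cnw\,r^{\alpha/2-1}(J+1)$ for $\alpha>2$, and at most $Cnw(J+1)^2$ for $\alpha=2$. Moreover,
$$nw=L\min\{\sqrt{\tau_m},c_4s\},\qquad 2^{\gamma J}\le c_4s\,r^{\alpha/2}\ \text{ if }J\ge1.$$
In particular, $J+1\le C\log(2s)$.

Over the epochs with $r=1$, the values $nw$ sum to at most $CL\min\{\sqrt\tau,s\}$. Epochs with $r<1$ occur only if $s\le C\sqrt\tau$, and their radii halve each time.

- For $\alpha>2$, these epochs cost at most $CsL\log(2s)$ in total, because $r^{\alpha/2-1}$ decays geometrically.
- For $\alpha=2$, at most $C\log(2s)$ of them have $r\ge1/(c_4s)$, and each costs at most $CsL\log^2(2s)$. The rest have $J=0$ and cost at most $Cnr^3\le Cs^2Lr$ each, hence $CsL$ in total.

Together with $R_T\le2T$, this proves Theorem 1. □

For Corollary 1, the proofs of Proposition 3 and Lemma 3 remain valid when $J$ is set to $0$. Then $Q\equiv0$, so refitting is a linear program. Epoch $m$ costs at most
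$$Cnr^{1+\alpha}\le CL\min\{\tau_m,\ s^{1+\alpha}\tau_m^{(1-\alpha)/2}\}.$$
Sum over $m$, splitting at $\tau_m=s^2$ when $\alpha\ge1$. □

### B.4. Unknown Horizon

The proof of Theorem 1 also bounds $R_t$ for every $t\le T$, with $\tau=t/L$ and $L$ unchanged. Restart the algorithm on blocks of lengths $(2d)^{2^i}$, $i\ge0$. The corresponding values $L_i=(2^i+1)\log(2d)$ grow geometrically, and every block started by time $t$ has $L_i\le2\log(2dt)$. Apart from the trivial term $t$, each term of $L\Psi_\alpha(s,t/L)$ is proportional to a positive power of $L$. Summing over blocks therefore changes only the constant.

## C. Proof of Theorem 2

In this section $s=s_0$, and $c$ denotes positive constants that depend only on $\alpha$. Let $\ell=\lfloor(\log_2d)/8\rfloor\ge1$. It suffices to prove the theorem with $\ell$ in place of $\log d$, for the average regret under a prior. Since regret is nondecreasing in time, we may shorten the horizon.

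### C.1. Hiding the Relevant Covariates

Let $\mathcal U$ be a set of at most $s2^\ell$ *types*, and let $D=s2^\ell$. We use a coordinate labelled $0$, and coordinates labelled $(g,u,j)\in[s]\times\mathcal U\times[D]$. They fit in dimension $d$ because $s^34^\ell\le d^{17/20}\le d-1$.

Given types $u_1,\dots,u_s$, draw $j_1,\dots,j_s$ independently and uniformly from $[D]$. Set
$$\beta_1=-e_0,\qquad\beta_2=\rho\sum_{g=1}^se_{(g,u_g,j_g)},\qquad\text{where }s\rho\le1/4.$$
Call $X^\top(\beta_2-\beta_1)$ the *gap*.

With probability $1-p\ge1/2$ the context is *ordinary*, meaning uniform on $\{\pm1\}^d$. Its gap then has the sign of $X_0$ and magnitude at least $3/4$. Otherwise the context is *special*, and its gap will have magnitude at most $1/4$. Thus $U_1$ and $U_2$ consist of the ordinary contexts with $X_0=-1$ and $X_0=1$, respectively. This verifies (B1), (B3) and (B4), with $\Sigma_i=I_d$.

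Generate in advance $T$ ordinary contexts with their arm-2 rewards, to be used as ordinary rounds occur. Call this the *ordinary sample*.

**Lemma 5.** Fix the types. Let $P$ be the law of the ordinary sample, averaged over $j_1,\dots,j_s$, and let $P_0$ be its law when $\beta_2=0$. If $T\rho^2\le\ell/2$, then $\mathrm{KL}(P\|P_0)\le2T\rho^2$.

*Proof.* Let $v,v'$ be independent draws of $\beta_2$. Integrating the Gaussian likelihood ratios gives
$$1+\chi^2(P\|P_0)=\mathbb E_{v,v'}\big(\mathbb E_Xe^{(X^\top v)(X^\top v')}\big)^T.$$
We have $e^y\le1+y+y^2$ for $|y|\le1$, and $\mathbb E(X^\top v)^2(X^\top v')^2\le3(s\rho^2)^2\le\rho^2$. The inner expectation is therefore at most $\exp(v^\top v'+\rho^2)$. Since $v^\top v'/\rho^2$ is Binomial$(s,1/D)$,
$$1+\chi^2\le e^{T\rho^2}\Big(1+\frac{e^{T\rho^2}-1}{D}\Big)^s\le\exp\Big(T\rho^2+T\rho^2\,\frac{se^{\ell/2}}{D}\Big)\le e^{2T\rho^2}.$$
Finally, $\mathrm{KL}\le\log(1+\chi^2)$. □

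### C.2. The Case $\alpha\le2$

The next lemma lets $s$ small coefficients control $k$ gaps at once. For a matrix $M\in\{\pm1\}^{k\times s}$ with columns $M_g$, and for $\omega\in\{\pm1\}^k$, put
$$f_i(\omega)=\frac1s\sum_{g=1}^sM_{ig}\,\mathrm{sgn}(M_g^\top\omega),\qquad\mathrm{sgn}(0)=1.$$
Let $\mu=\mathbb E|\zeta_1+\dots+\zeta_k|/k$ for independent random signs $\zeta_i$. The second and fourth moments give $(3k)^{-1/2}\le\mu\le k^{-1/2}$.

**Lemma 6.** Suppose $k=1$ or $s\ge24k\log(40k)$. Then there are a matrix $M$ and a set $\Omega\subseteq\{\pm1\}^k$ with $|\Omega|\ge0.95\cdot2^k$ such that $\omega_if_i(\omega)\in[\mu/2,3\mu/2]$ for all $\omega\in\Omega$ and all $i$.

*Proof.* If $k=1$, then $\omega_1f_1(\omega)=1=\mu$. Otherwise draw $M$ uniformly. By symmetry in $i$, each $\omega_if_i(\omega)$ is an average of $s$ independent signs with mean $\mu$. It leaves the stated interval with probability at most $2e^{-s/(24k)}\le1/(20k)$. So the expected fraction of vectors $\omega$ that fail for some $i$ is at most $1/20$. □

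**The instance.** Take $\mathcal U=\{\pm1\}^\ell$, $\delta=s\rho\mu/2$ and $p=\delta^\alpha/2$. A special context is given by a uniformly random cell $(i,l)\in[k]\times[\ell]$. Its coordinate $(g,u,j)$ equals $M_{ig}u(l)$, and all its other coordinates are zero.

Draw $\omega^1,\dots,\omega^\ell$ independently and uniformly from $\Omega$. Choose the types by $u_g(l)=\mathrm{sgn}(M_g^\top\omega^l)$. The gap in cell $(i,l)$ is then $s\rho f_i(\omega^l)$. It has sign $\omega^l_i$, and its magnitude lies between $\delta$ and $\min\{3\delta,1/4\}$. By the choice of $p$, (B2) holds.

**Information.** Suppose that
$$T\rho^2\le\ell/40,\qquad T\delta^{2+\alpha}\le k\ell/45.\tag{10}$$
Reveal the ordinary sample and the arm-2 reward in every special round. Given $\omega=(\omega^l)_l$, these two sources are independent. Comparing with the law under $\beta_2=0$ and using Lemma 5, their mutual information with $\omega$ is at most
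$$2T\rho^2+Tp(3\delta)^2/2\le k\ell/10.$$

In any round, the actions that the policy would take in the $k\ell$ cells form an estimate of $\omega$. Let $\bar e$ be its average probability of error per sign, and let $h_2$ be the binary entropy in nats. Fano's inequality for each sign, together with concavity, gives
$$k\ell\,h_2(\bar e)\ge\ell\log|\Omega|-k\ell/10\ge0.54\,k\ell.$$
Hence $\bar e\ge1/5$. The current cell is independent of $\omega$ and the past, so
$$R_T\ge Tp\delta/5=T\delta^{1+\alpha}/10.$$

**Choice of parameters.** Put $\tau=T/\ell$ and
$$r=\min\{1,s/\sqrt\tau\},\qquad\delta_*=\min\{r,(r^2/\tau)^{1/(4+\alpha)}\},\qquad k_*=(r/\delta_*)^2\ge1.$$
Then $\tau\delta_*^{2+\alpha}\le k_*$. If $k_*>1$, we also have $k_*^2=r^2\tau\delta_*^\alpha\le s^2k_*^{-\alpha/2}$. Thus $k_*^{1+\alpha/4}\le s$ in every case.

Let $c'=\inf_{y\ge1}y^{\alpha/4}/(24\log(40y))\in(0,1)$, and take $k=\max\{1,\lfloor c'k_*\rfloor\}$. Then $c'k_*/2\le k\le k_*$. If $k\ge2$, then $s\ge k^{1+\alpha/4}/c'\ge24k\log(40k)$, so Lemma 6 applies.

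Finally, set $\rho=c''r/s$. Then $T\rho^2\le c''^2\ell$ and
$$\frac{c''\delta_*}{2\sqrt3}\le\delta\le\frac{c''\delta_*}{\sqrt{2c'}}.$$
A small enough $c''=c''(\alpha)\le1/7$ ensures (10). We conclude that
$$R_T\ge cT\delta_*^{1+\alpha}=c\,\ell\,\psi(T/\ell),\tag{11}$$
with $\psi$ as in (9). This argument is valid for every $\alpha>0$.

For $\alpha\le1$ we have $\psi=\Psi_\alpha$. For $1<\alpha\le2$, we have $\psi\ge\Psi_\alpha$ up to $\tau_*=s^{2+4/\alpha}$, and $\Psi_\alpha$ is constant from $\tau_*$ on. Applying (11) at the horizon $\min\{T,\lfloor\ell\tau_*\rfloor\}$ finishes this case.

### C.3. The Case $\alpha>2$

Put $\ell'=\lceil\ell/\log_2(2s)\rceil\le\ell$ and $m=\lfloor\min\{\sqrt{T/\ell'},s\}\rfloor$. It suffices to show
$$R_T\ge c\min\{T,\sqrt{T\ell'},s\ell'\}.$$
If $m<600$, this follows from (11) at the horizon $\min\{T,\ell\}$, which gives $R_T\ge c\min\{T,\ell\}$. So assume $m\ge600$, and shorten the horizon to $T=\ell'm^2$.

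**The instance.** Take $\mathcal U=[m]^{\ell'}$, which has at most $s2^\ell$ elements. Let $\rho=1/(4s)$ and $p=1/2$. Give all $s$ groups the same uniformly random type $u^*$.

A special context is given by a uniformly random cell $(i,l)\in[m]\times[\ell']$. It has $X_0=-1/8$ and $X_{(g,u,j)}=\mathbb 1\{u(l)=i\}$, and its other coordinates are zero. Call the $\ell'$ cells $(u^*(l),l)$ *marked*. The gap is $1/8$ in marked cells and $-1/8$ in the others, so (B2) holds.

**Few marked cells are found.** A cell is *probed* when arm 2 is first played there. Let $f=\lceil\ell'/2\rceil$ and $N=\lfloor fm/150\rfloor$. Let $E$ be the event that at least $f$ of the first $N$ probed cells are marked.

Let $\xi$ collect the ordinary sample, the times and cells of the special rounds, all remaining noise, and the policy's random seed. Given $\xi$, the actions depend on $u^*$ only through which probed cells are marked.

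Consider the reference law under which the ordinary sample has law $P_0$. Under it, $u^*$ and $\xi$ are independent. Fix a candidate set of positions, in the sequence of probes, for the first $f$ marked cells. This set and $\xi$ determine the cells probed at those positions. Those $f$ distinct cells are all marked with probability at most $m^{-f}$. So the reference probability of $E$ is at most
$$\binom Nfm^{-f}\le\Big(\frac{eN}{fm}\Big)^f\le e^{-4f}.$$

By Lemma 5, the divergence of the true law of $(u^*,\xi)$ from the reference law is at most $2T\rho^2\le\ell'/8\le f/4$. The data-processing inequality gives
$$\Pr[E]\le\frac{f/4+\log2}{4f}\le\frac14.$$

**Regret.** Each marked cell appears a binomial number of times, with mean $m/2$. It appears fewer than $m/4$ times with probability at most $e^{-m/16}$. By Markov's inequality, the probability that more than $\ell'/4$ marked cells do so is at most $4e^{-m/16}\le1/4$.

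With probability at least $1/2$, neither this event nor $E$ occurs. There are then two possibilities.

- At least $N$ cells are probed. Then at least $N-f\ge fm/300$ of them are unmarked, and each costs $1/8$.
- Fewer than $N$ cells are probed. Then fewer than $\ell'/2$ marked cells are ever probed. So at least $\ell'/4$ marked cells appear at least $m/4$ times each, and every appearance costs $1/8$.

In both cases the regret is at least $c\ell'm$, which proves Theorem 2. □
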